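\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\lea}{<^+}
\newcommand{\gea}{>^+}
\newcommand{\lel}{<^{\log}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\halt}{\mathrm{halt}}

\title{Greedy Game Derandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a computable probabilistic agent wins a Win/No-Halt game against a computable probabilistic environment with probability greater than $2^{-s}$. Epstein showed that some deterministic agent wins with probability greater than $2^{-s-1}$ and has Kolmogorov complexity at most that of the original agent, plus $2s$, plus a term measuring information with the halting sequence, up to logarithmic error. We give a short proof that lowers $2s$ to $s$. It uses a greedy list, an average, and the coding theorem. It does not use stochasticity, which answers a question of Epstein. His improved bounds and the EL Theorem follow from the same argument. We begin with the combinatorial idea, told as a story about a locksmith.
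\end{abstract}

\section{The Locksmith and the Key Ring}
A locksmith serves a town with countably many locks. Each lock has a weight, and the weights sum to at most 1. One key may open many locks. Keys can also be cut at random, and a lock is \textit{easy} if a random key opens it with probability at least $2^{-s}$.

The locksmith follows one rule. Whenever some key opens a set of locks of weight more than $2^{-n}$ that her ring cannot yet open, she adds that key to the ring.

\begin{center}
\textit{The ring gets fewer than $2^n$ keys, and the easy locks\\ that it misses have total weight at most $2^{s-n}$.}
\end{center}

Indeed, each new key uses up more than $2^{-n}$ of the weight. When she is done, no key opens more than $2^{-n}$ of the remaining weight, so on average a random key does not either. Note that she never needs to know how the random keys are distributed.

In this paper the keys are deterministic agents, the locks are environments, and the weights are algorithmic probabilities. An agent on the ring has a description of about $n$ bits. An easy environment that the ring misses lies in a set of small weight, so it can be compressed with the help of the halting sequence $\Ha$. This yields the main theorem of \cite{Eps24}, in which $\K$ is prefix complexity and $\I(x;\Ha)=\K(x)-\K(x|\Ha)$.

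\begin{thr}[{\cite[Theorem 4]{Eps24}}]
\label{thr:source}
Suppose $s\in\N$ and a computable probabilistic agent $\p$ wins the Win/No-Halt game against a computable probabilistic environment $\q$ with probability $>2^{-s}$. Then some deterministic agent wins against $\q$ with probability $>2^{-s-1}$ and has complexity $\lel\K(\p)+2s+\I(\langle\p,\q\rangle;\Ha)$.
\end{thr}

Section \ref{sec:main} contains the whole proof, with $s$ in place of $2s$. The later sections give consequences.

\section{Setup}
Logarithms are binary. We write $a\lea b$ for $a<b+O(1)$ and $a\lel b$ for $a<b+O(\log(|b|+2))$. The indicator of a statement $S$ is $[S]$. Numbers, pairs and other finite objects are identified with strings. A real function is lower computable if the rationals below its value can be enumerated from its argument. A semi-measure is a nonnegative function on strings with sum at most 1. The function $\m(x)=2^{-\K(x)}$ is a lower computable semi-measure, and $\m(F)=\sum_{x\in F}\m(x)$.

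We use elementary properties of $\K$, such as subadditivity, $\K(n)\lea2\log(n+2)$, and $\I(x;\Ha)\geq-O(1)$. The only other fact needed is the textbook \textit{coding theorem} \cite{SUV17}: if $\mu_u$ is a semi-measure for each $u$ and $\mu_u(x)$ is lower computable in $(u,x)$, then $\K(x|u)\lea-\log\mu_u(x)$. If $\mu$ is lower computable with oracle $\Ha$, the same bound holds for $\K(x|u,\Ha)$.

The Win/No-Halt game is played in rounds. After history $h\in(\N\times\N)^*$, the agent $\p$ plays $a\in\N$ with probability $\p(a|h)$. The environment $\q$ then answers $e\in\N\cup\{\halt\}$ with probability $\q(e|h,a)$. The agent wins if the answer $\halt$ is ever given. We allow the probabilities of a move to sum to less than 1, in which case the game may stall without a win. A \textit{winning interaction} is a sequence $w=(a_1,e_1,\dots,a_t,e_t)$ whose only $\halt$ is $e_t$. With $h_i$ the history before round $i$, put
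$$\p(w)=\prod_{i=1}^t\p(a_i|h_i),\qquad \q(w)=\prod_{i=1}^t\q(e_i|h_i,a_i).$$
The probability of winning is $\Win(\p,\q)=\sum_w\p(w)\q(w)\leq1$.

A deterministic agent $\g$ is a function from histories to actions, so $\g(w)\in\{0,1\}$. It is a \textit{table} if it plays 0 after all but finitely many histories. A table is a finite object, and it gives a total program for the agent.

A \textit{naming} assigns an agent $\p_y$ and an environment $\q_x$ to all strings $y$ and $x$, so that $\p_y(w)$ and $\q_x(w)$ are lower computable in $(y,w)$ and $(x,w)$. Programs give a naming in the usual way. Run the program, record the rational lower bounds it provides for the move probabilities, and discard any bound that would push the total for a move above 1. Then every string is a name, and a correct program names the agent or environment that it computes or lower computes. The complexity $\K(\p)$ is the least $\K(y)$ with $\p_y=\p$. Unless indicated, constants depend only on the universal machine and the naming.

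\section{Probabilistic Games}
\label{sec:main}
Theorem \ref{thr:source} extends a result for deterministic environments \cite{Eps22a} and descends from the EL Theorem of Epstein and Levin \cite{EL11,Lev16}. The earlier proofs known to me pass through \textit{stochasticity}, directly or by citation. They choose a simple finite distribution for which the given object is typical, and construct a list that serves most of this distribution. In \cite{Eps24} the list comes from sampling and Hoeffding's inequality. For the EL Theorem, \cite{MSV12} uses a randomized strategy in a marking game, and \cite{Eps22b} uses sampling and an exponential potential. A separate lemma, proved with prefixes of Chaitin's $\Omega$ or with left-total machines, then bounds stochasticity by information with $\Ha$.

The proof below covers $\m$ itself, with a list that does not depend on $\p$ or $\q$. This removes the auxiliary distribution, the tail estimate, and the separate lemma. Its overall plan, that an object is either served by a short list or is compressible, is the plan of the works just cited. Comparing a greedy cover with a random one is classical \cite{Lov75}, and on-line covering was applied to Kolmogorov complexity in \cite{VV10}. Drawing all of an agent's moves in advance is Kuhn's idea \cite{Kuh53}, and is also used in \cite{Eps24}.

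It costs nothing to treat all probabilistic agents at once. Fix any naming.

\begin{dff}[Advantage]
For a string $x$ and a rational $\theta\in[0,1)$,
$$A_\theta(x)=\sum_y\m(y)\max\{\Win(\p_y,\q_x)-\theta,\,0\}.$$
\end{dff}
The advantage is at most 1 and is lower computable in $(\theta,x)$.

\begin{thr}[Greedy Derandomization]
\label{thr:greedy}
Let $\theta\in[0,1)$ be rational and $A_\theta(x)>0$. There is a table $\g$ with $\Win(\g,\q_x)>\theta$ and
$$\K(\g)\lel-\log A_\theta(x)+\I(x;\Ha)+2\K(\theta).$$
\end{thr}
\begin{proof}
Say that a deterministic agent $\g$ \textit{beats} a string $z$ if $\Win(\g,\q_z)>\theta$.

\medskip\noindent\textit{The list.} Given $n\in\N$ and $\theta$, start with all strings unmarked and repeat the following step.
\begin{quote}
Search for a table $\g$ and a finite set $F$ of unmarked strings such that $\m(F)>2^{-n}$ and $\g$ beats every member of $F$. Then add $\g$ to the list and mark the members of $F$.
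\end{quote}
The conditions are enumerable, so a dovetailed search finds such a pair whenever one exists. The chosen sets $F$ are disjoint. Hence fewer than $2^n$ searches succeed, and there is a last search, which runs forever. A listed table is determined by $n$, $\theta$, and its $n$-bit position in the list, so
\begin{equation}
\label{eq:list}
\K(\g)\lea n+\K(n,\theta).
\end{equation}

Let $R$ be the set of strings that are never marked. It is decidable from $n$, $\theta$ and $\Ha$: run the procedure, asking before each search whether it will end. Every deterministic agent $\g$, computable or not, satisfies
\begin{equation}
\label{eq:rest}
\sum_{z\in R}\m(z)\,[\g\textrm{ beats }z]\leq2^{-n}.
\end{equation}
Otherwise $\g$ beats all members of a finite $F\subseteq R$ with $\m(F)>2^{-n}$. For each $z\in F$, finitely many interactions $w$ already bring $\sum_w\g(w)\q_z(w)$ above $\theta$. A table that agrees with $\g$ on the histories of these interactions also beats all members of $F$, so the last search would have ended.

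\medskip\noindent\textit{The average.} Fix $y$. Form a random $\g$ by drawing $\g(h)$ from $\p_y(\cdot|h)$, independently for each $h$, with any missing probability given to action 0. The histories within one interaction are distinct, so $\E\,\g(w)\geq\p_y(w)$. Since $\Win\leq1$, for every $z$,
$$\Win(\p_y,\q_z)\leq\E\,\Win(\g,\q_z)\leq\theta+\Pr(\g\textrm{ beats }z).$$
Taking the expectation of Equation \ref{eq:rest} therefore gives
$$\sum_{z\in R}\m(z)\max\{\Win(\p_y,\q_z)-\theta,\,0\}\leq2^{-n}.$$
Multiplying by $\m(y)$ and summing over $y$, we get $\sum_{z\in R}\m(z)A_\theta(z)\leq2^{-n}$.

\medskip\noindent\textit{The code.} Thus $\mu_{n,\theta}(z)=[z\in R]\,2^n\m(z)A_\theta(z)$ is a semi-measure, and it is lower computable in $(n,\theta,z)$ with oracle $\Ha$. If $x\in R$, the coding theorem gives
$$\K(x|\Ha)\lea\K(x)-n-\log A_\theta(x)+\K(n,\theta).$$
With $L=-\log A_\theta(x)+\I(x;\Ha)+\K(\theta)\geq-O(1)$, this implies
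$$n\lea L+2\log(n+2).$$
The constant does not depend on $n$, $\theta$ or $x$, so the inequality fails for some natural number $n\lel L$. For that $n$ the string $x$ is marked, so a listed table $\g$ beats it. By Equation \ref{eq:list}, $\K(\g)\lel L+\K(\theta)$.
\end{proof}

\begin{cor}[Probabilistic Environments]
\label{cor:main}
Let agent $\p$ and environment $\q$ have computable or lower computable move probabilities, with $\Win(\p,\q)>2^{-s}$, $s\in\N$. Let $x$ be a program for $\q$, or a pair $\langle\p,\q\rangle$ of programs. There is a deterministic agent $\g$ with $\Win(\g,\q)>2^{-s-1}$ and
$$\K(\g)\lel\K(\p)+s+\I(x;\Ha).$$
\end{cor}
\begin{proof}
Use the naming by programs. In the second case, let a pair name the environment of its second component. For $\theta=2^{-s-1}$ we have $\K(\theta)=O(\log(s+2))$, and the term of the simplest name of $\p$ shows $A_\theta(x)>2^{-\K(\p)-s-1}$. Apply Theorem \ref{thr:greedy}.
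\end{proof}

The case $x=\langle\p,\q\rangle$ proves Theorem \ref{thr:source}.

\begin{rmk}
For fixed $\epsilon\in(0,1)$, take a rational $\epsilon'\in[\epsilon,1)$ and $\theta=\epsilon'2^{-s}$. Then $A_\theta(x)>(1-\epsilon')2^{-\K(\p)-s}$. So the winning probability in Corollary \ref{cor:main} can be made $>\epsilon2^{-s}$, with constants that depend on $\epsilon$.
\end{rmk}

\begin{rmk}
The coefficient of $s$ cannot be less than 1. For $s\geq2$, counting gives a number $a<2^{s-1}$ with $\K(a|\Ha)\geq s-1$. Let $\q$ halt if and only if the first action is $a$. The obvious program $x$ for $\q$ has $\K(x)\leq s+O(\log s)$ and $\K(x|\Ha)\geq s-O(1)$, so $\I(x;\Ha)=O(\log s)$. The agent that guesses $a$ uniformly has complexity $O(\log s)$ and wins with probability $2^{-s+1}$. A deterministic winner must open with $a$, so its complexity is at least $s-O(1)$.
\end{rmk}

\section{Computability of Environments}
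Corollary \ref{cor:main} already covers lower computable environments. Uncomputable ones are handled by finite approximation, as in \cite[Theorem 5]{Eps24}, and again $2s$ becomes $s$.

\begin{dff}[\cite{Lev74}]
For an infinite sequence $\alpha$,
$$\I(\alpha:\Ha)=\log\sum_{u,v}2^{\K(u)+\K(v)-\K(u,v)-\K(u|\alpha)-\K(v|\Ha)}.$$
\end{dff}

\begin{thr}[Uncomputable Environments]
Let $\p$ be a computable agent and $\q$ any environment, with $\Win(\p,\q)>2^{-s}$, $s\in\N$. Let $\alpha$ be a sequence from which a fixed algorithm computes a program for $\p$ and the move probabilities of $\q$. There is a deterministic agent $\g$ with $\Win(\g,\q)>2^{-s-1}$ and $\K(\g)\lel\K(\p)+s+\I(\alpha:\Ha)$. The constants may depend on the fixed algorithm.
\end{thr}
\begin{proof}
Given $\alpha$ and $s$, enumerate rational lower bounds for the move probabilities of $\q$. At each stage the finitely many bounds found so far, with 0 elsewhere, form an environment $\q'\leq\q$. The values $\Win(\p,\q')$ increase to $\Win(\p,\q)$, so we can find a stage with $\Win(\p,\q')>2^{-s}$. This gives a program $x$ for $\q'$ with $\K(x|\alpha)\lea\K(s)$. Keeping only the term $u=v=x$ in the definition,
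$$\I(x;\Ha)\lea\I(\alpha:\Ha)+\K(x|\alpha)\lea\I(\alpha:\Ha)+\K(s).$$
Apply Corollary \ref{cor:main} to $\q'$, and note that $\Win(\g,\q)\geq\Win(\g,\q')$.
\end{proof}

\section{Bounds from Mixtures}
Theorems 15 and 17 of \cite{Eps24} replace the single agent by a mixture of lower computable semi-agents, using an additional busy beaver argument. Here such bounds are special cases of Theorem \ref{thr:greedy}.

A lower computable semi-agent is given by lower computable numbers $r(a,h)\geq0$ with $\sum_ar(a,\emptyset)\leq1$ and $\sum_br(b,(h,(a,e)))\leq r(a,h)$. It is an agent in our sense, with $\p(a|\emptyset)=r(a,\emptyset)$ and $\p(b|h,(a,e))=r(b,(h,(a,e)))/r(a,h)$, where $0/0=0$. These quotients need not be lower computable, but their product $\p(w)=r(a_t,h_t)$ is. So programs for $r$ give a naming. (When a new lower bound arrives, raise the bounds at earlier histories as needed, and discard the update if the first sum would exceed 1.)

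Fix a lower computable semi-measure $\nu$ on these names, such as $2^{-\|y\|}$ on self-delimiting programs. By the coding theorem, $\nu\leq c\,\m$ for a constant $c$. Following \cite{Eps24}, let
$$\xi(\q)=\Big\lceil-\log\sum_y\nu(y)\Win(\p_y,\q)\Big\rceil.$$

\begin{cor}[Mixtures]
Let $\q$ be a computable environment with program $x$ and $\xi(\q)<\infty$.
\begin{enumerate}
\item If $\q$ is deterministic, some deterministic agent of complexity $\lel\xi(\q)+\I(x;\Ha)$ wins against $\q$.
\item If $s\in\N$ and $s\geq\xi(\q)$, some deterministic agent of complexity $\lel s+\I(x;\Ha)$ wins against $\q$ with probability $>2^{-s-1}$.
\end{enumerate}
\end{cor}
\begin{proof}
For the first part take $\theta=0$, so that $cA_0(x)\geq2^{-\xi(\q)}$. When both sides are deterministic, a positive winning probability is a win. For the second part take $\theta=2^{-s-1}$, so that $cA_\theta(x)\geq2^{-s}-\theta=2^{-s-1}$.
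\end{proof}

The hypothesis of \cite[Theorem 17]{Eps24} is printed as $2^{-s}<\xi(\q)$. The second part reads it as a lower bound of $2^{-s}$ on the winning probability of the mixture.

The EL Theorem is the case of a game decided by its first move.

\begin{cor}[EL Theorem, \cite{EL11,Lev16}]
For finite nonempty $D\subset\N$,\\ $\min_{a\in D}\K(a)\lel-\log\m(D)+\I(D;\Ha)$.
\end{cor}
\begin{proof}
Let $y$ name the agent that always plays $y$. Let $D$ name the environment that halts at once if the first action is in $D$, and otherwise never halts. Then $A_0(D)=\m(D)$. The first action $a$ of the table $\g$ from Theorem \ref{thr:greedy} is in $D$, and $\K(a)\lea\K(\g)$.
\end{proof}

\section{Conclusion}
The paper \cite{Eps24} closes by asking for a more direct proof that avoids stochasticity, and suggests that it might carry over to other inequalities involving $\I(\cdot;\Ha)$. Theorem \ref{thr:greedy} gives such a proof, and the EL Theorem is one inequality to which it carries over. The argument depends on a win being witnessed by a finite interaction. It gives no bound on the time needed to find the agent, and it does not address the resource bounded results of \cite{Eps24}.

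\end{document}
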